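# Bounding the Loss of UCT Abstractions via a Single Concentration Event

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Jiang, Singh and Lewis that bounds the value lost by planning with an approximate homomorphism built from UCT trajectories. The proof uses one high-probability event, which concerns the simulator and does not involve UCT. On this event a well-sampled action has accurate transition frequencies, and accurate frequencies make its successors well-sampled in turn. We recover the same loss bound and the same sample-size condition, with explicit values for the two constants that the original leaves unspecified. The only results used without proof are Hoeffding's lemma and Ville's inequality.

**Keywords:** UCT; Approximate homomorphisms; Visit counts; Loss bounds

## 1. INTRODUCTION

The trajectories sampled by UCT [2] define an empirical model of the states near the root, and merging similar states of that model gives a smaller planning problem. Jiang, Singh and Lewis [1, Theorem 1] showed that, with enough trajectories, an optimal policy of the smaller problem is nearly optimal in the true one.

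Their proof has five stages. It cites a lower bound on exploration [2, Theorem 3]. It turns this into a bound on visit counts by an induction that tracks failure probabilities from depth to depth. It then applies a concentration argument to the model, composes the estimation and abstraction errors, and cites a loss bound for approximate homomorphisms [3]. This is the only earlier proof we know. We compare with its presentation in [1, §6], and have not seen the longer note linked there.

The proof given here differs in three ways.

1) Visit counts need no probabilistic analysis of their own. The event that makes the model accurate also passes visits down the layers, so the induction reduces to two deterministic inequalities.

2) Neither of the two cited theorems is assumed. A comparison of two scores replaces the first. A telescoping sum replaces the second and absorbs the composition step.

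3) The event covers all large sample sizes at once. It therefore does not matter that UCT chooses its sample sizes adaptively, and the proof extends to the batched algorithm of [1].

Our contribution is this arrangement, and the tools themselves are known. Logarithmic exploration is stated in [2], and Tracà, Rudin and Yan [4, Theorem 3.5] give a version for the worst case over bounded rewards. Score comparisons like ours are standard for bandits, and appear in [5, 6] in proofs that UCT can need a tower of exponentials. Lemma 2 is a classical time-uniform bound (see [7]), and drawing all samples in advance is a textbook device [8]. Lemma 4 is a form of the bounds of Whitt [9] and of Ravindran and Barto [3], proved by the telescoping used in reward shaping [10]. Loss bounds under other aggregation criteria appear in [11, 12].

### 1.1 Preliminaries: Layered MDPs and UCT

The local MDP $M$ has layers $0,\dots,H$, where $H=d_{\max}\ge1$. A node $s$ is a state together with its depth. Layer $0$ consists of the root, every node is reachable from the root, and layer $H$ is terminal with value $0$. Every other node has $K$ actions. A *pair* $(s,a)$ consists of such a node and an action. It has mean reward $R(s,a)$ and a transition distribution $P(s,a,\cdot)$ supported on at most $B$ nodes of the next layer. Let $p$ be half the smallest positive transition probability.

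Rewards lie in $[R_{\min},R_{\max}]$ and the discount factor is $\gamma\in[0,1)$. Put

$$\Delta=R_{\max}-R_{\min},\qquad D=\frac{\Delta}{1-\gamma}.$$

We assume $\Delta>0$, since otherwise every policy is optimal. All discounted returns from a given layer lie in one interval of length at most $D$.

**UCT.** Each trajectory runs from the root to layer $H$. Let $n(s)$ and $n(s,a)$ count the completed trajectories through $s$ and $(s,a)$, and let $Q(s,a)$ be the average return observed from $(s,a)$. At $s$, UCT takes an untried action if there is one. Otherwise it maximizes the score

$$Q(s,a)+C\sqrt{\log n(s)\,/\,n(s,a)},$$

where $C>0$ and ties are broken arbitrarily.

## 2. THE LOSS BOUND

**Notation & Goal.** After $n$ trajectories, the average rewards $\hat R$ and the transition frequencies $\hat P$ define the empirical MDP $\hat M$. Unsampled pairs may be handled in any way, as there will be none on the event we construct.

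An *$(\epsilon'_T,\epsilon'_R)$-abstraction* of $\hat M$ is a layer-preserving map $h$ onto the nodes of a layered MDP $\hat M_h$. This MDP has the same actions, discount factor and reward range, and for every pair it satisfies

$$|\hat R(s,a)-\hat R_h(h(s),a)|\le\epsilon'_R,\qquad \sum_{x}\Big|\sum_{s'\in h^{-1}(x)}\hat P(s,a,s')-\hat P_h(h(s),a,x)\Big|\le\epsilon'_T. \tag{1}$$

Algorithm 1 of [1], run with parameters $(\epsilon'_T/2,\epsilon'_R/2)$, produces such an abstraction. It keeps each node within those tolerances of its cluster's representative, and hence within $(\epsilon'_T,\epsilon'_R)$ of any average over the cluster.

Let $\pi^*$ be optimal in $M$. Let $\pi_h^*$ be an optimal policy of $\hat M_h$, lifted to $M$ through $h$. The goal is to bound the loss of $\pi_h^*$ at every node. We write $\exp^{(j)}$ and $\log^{(j)}$ for $j$-fold iterates.

**Theorem 1 (Main Result of [1], with explicit constants).** *Let*

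$$c=\frac{1}{2(1+D/C)^2},\qquad N=\exp^{(H)}\Big[2\log\frac{K}{pc}\Big].$$

*Given $\eta_T,\eta_R>0$ and $\delta\in(0,1)$, put*

$$\alpha=\max\{3H,\,6B\},\qquad \beta=\min\{2cp^2,\ 2c\eta_R^2/\Delta^2,\ 2c\eta_T^2/B^2\},$$

*and suppose that*

$$n>\max\Big\{\exp^{(H)}\big[\log(\alpha(KB)^H/\delta)/\beta\big],\ N\Big\}.$$

*Then with probability at least $1-\delta$, every $(\epsilon'_T,\epsilon'_R)$-abstraction of $\hat M$ satisfies*

$$\big\|V_M^{\pi^*}-V_M^{\pi_h^*}\big\|_\infty\le\frac{2(\epsilon'_R+\eta_R)}{1-\gamma}+\frac{\gamma\Delta(\epsilon'_T+\eta_T)}{(1-\gamma)^2}. \tag{2}$$

Our $\alpha,\beta$ are the $a,b$ of [1]. The constants $c$ and $N$ do not depend on $\eta_T$, $\eta_R$ or $\delta$.

The proof uses three lemmas, of which only the first involves sampling error. It says that a running average is likely to stay accurate once it contains enough terms.

**Lemma 2.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $\bar X_k$ be the average of the first $k$. For all real $m,\varepsilon>0$,*

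$$\mathbb P\{\exists k\ge m:\ |\bar X_k-\mu|>\varepsilon\}\le 2e^{-2m\varepsilon^2}.$$

*Proof.* Hoeffding's lemma [13] states that $\mathbb E\,e^{\lambda(X_1-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$. Taking $\lambda=\pm4\varepsilon$ shows that

$$Z_k^{\pm}=\exp\big(\pm4\varepsilon k(\bar X_k-\mu)-2k\varepsilon^2\big),\qquad Z_0^\pm=1,$$

are nonnegative supermartingales. Ville's inequality [14] states that a nonnegative supermartingale starting at $1$ ever reaches a level $z>0$ with probability at most $1/z$. On the event in question, one of the two reaches $e^{2m\varepsilon^2}$. ∎

The second lemma says that UCT cannot neglect an action, whatever returns it observes.

**Lemma 3.** *After any number of UCT trajectories, every pair with $n(s)\ge1$ satisfies*

$$n(s,a)\ge 2c\log\big(n(s)/K\big).$$

*Proof.* Let $a'$ be a most-tried action at $s$, and let $u=n(s,a')\ge n(s)/K$. We show that $n(s,a)\ge2c\log u$. This is clear if $u=1$, and also if $a=a'$ because $2c\le1$.

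Otherwise, consider the last time $a'$ was chosen. It had been tried $u-1\ge1$ times, so no action was untried. Thus $a$ then had a count $k$ with $1\le k\le n(s,a)$, and $s$ had a count $t\ge u$. The score of $a'$ was at least that of $a$, and their $Q$-values differed by at most $D$, so

$$C\sqrt{\frac{\log t}{k}}\le D+C\sqrt{\frac{\log t}{u-1}}.$$

Divide by $C\sqrt{\log t}$. Since both $\log t$ and $u-1$ are at least $\log u$, we get $1/\sqrt k\le(1+D/C)/\sqrt{\log u}$. This says that $k\ge2c\log u$. ∎

The third lemma turns an accurate model into a good policy.

**Lemma 4.** *If every pair has $|\hat R(s,a)-R(s,a)|\le\eta_R$ and $\|\hat P(s,a,\cdot)-P(s,a,\cdot)\|_1\le\eta_T$, then every $(\epsilon'_T,\epsilon'_R)$-abstraction of $\hat M$ satisfies (2).*

*Proof.* Let $V_h,Q_h$ be the optimal value functions of $\hat M_h$. Put $W=V_h\circ h$ and

$$g(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')W(s')-W(s).$$

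On each layer, $V_h$ and $W$ are within $D/2$ of a constant. Changing a distribution on that layer by $\theta$ in $\ell_1$ therefore changes their mean by at most $\theta D/2$. Replacing $(R,P)$ first by $(\hat R,\hat P)$ and then, using (1), by $(\hat R_h,\hat P_h)$ gives

$$\Big|g(s,a)-\big[Q_h(h(s),a)-V_h(h(s))\big]\Big|\le\xi,\qquad \xi=\epsilon'_R+\eta_R+\frac{\gamma D}{2}(\epsilon'_T+\eta_T).$$

The bracket is never positive, and it vanishes at $a=\pi_h^*(s)$. Hence $g\le\xi$ everywhere, and $g\ge-\xi$ along $\pi_h^*$.

Since $W=0$ on layer $H$, telescoping along a trajectory of any policy $\pi$ in $M$ gives

$$V_M^\pi(s)-W(s)=\mathbb E_\pi\Big[\sum_t\gamma^t g(s_t,a_t)\ \Big|\ s_0=s\Big].$$

Thus $V_M^{\pi^*}\le W+\xi/(1-\gamma)$ and $V_M^{\pi_h^*}\ge W-\xi/(1-\gamma)$. The loss lies between $0$ and $2\xi/(1-\gamma)$, which is the right side of (2). ∎

## 3. ONE EVENT GIVES BOTH ACCURACY AND COVERAGE

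*Proof of Theorem 1.* Put

$$L_d=\log^{(d)}n,\qquad m=cL_H,\qquad \varepsilon=\min\{p,\ \eta_R/\Delta,\ \eta_T/B\}.$$

Since $\beta=2c\varepsilon^2$, the two conditions on $n$ give

$$e^{-2m\varepsilon^2}<\frac{\delta}{\alpha(KB)^H},\qquad n=L_0\ge L_1\ge\dots\ge L_H>2\log\frac K{pc}. \tag{3}$$

**Step 1: The event.** Independently for each pair, draw in advance an infinite i.i.d. list of (reward, successor) outcomes. Let the $k$-th use of the pair return the $k$-th entry of its list. This does not change the distribution of the run.

Let $G$ be the event that, for every pair and every $k\ge m$, the first $k$ entries estimate the mean reward to within $\Delta\varepsilon$ and each transition probability to within $\varepsilon$.

For a given pair, apply Lemma 2 to the rescaled reward and to the indicator of each possible successor. If $B\ge2$, the pair fails with probability at most $2(B+1)e^{-2m\varepsilon^2}\le3Be^{-2m\varepsilon^2}$. The last bound also holds if $B=1$, since only the reward can then be misestimated.

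Layer $d$ has at most $(KB)^d$ nodes, so there are at most $HK(KB)^{H-1}$ pairs. By (3),

$$\mathbb P(G\text{ fails})\le3H(KB)^He^{-2m\varepsilon^2}\le\delta.$$

From now on assume that $G$ holds. The rest of the argument is deterministic.

**Step 2: Every pair is sampled at least $m$ times.** We show by induction that every node in layer $d$ has $n(s)\ge pcL_d$. This holds at the root, whose count is $L_0$. If it holds in layer $d<H$, then Lemma 3 and (3) give, for every pair in that layer,

$$n(s,a)\ \ge\ 2c\Big(L_{d+1}-\log\frac K{pc}\Big)\ \ge\ cL_{d+1}\ \ge\ m. \tag{4}$$

So the accuracy guaranteed by $G$ applies to all these pairs. Each node $s'$ in layer $d+1$ has $P(s,a,s')\ge2p$ for one of them, and therefore

$$n(s')\ \ge\ \hat P(s,a,s')\,n(s,a)\ \ge\ (2p-\varepsilon)\,cL_{d+1}\ \ge\ pcL_{d+1}. \tag{5}$$

This completes the induction, and (4) holds for every pair.

**Step 3: The loss.** By (4) and $G$, every pair has reward error at most $\Delta\varepsilon\le\eta_R$ and $\ell_1$ transition error at most $B\varepsilon\le\eta_T$. Lemma 4 now gives (2). ∎

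**Batches.** Algorithm 2 of [1] samples in $l$ equal batches. The first uses plain UCT, and the later ones are guided by abstractions. Theorem 1 holds for this algorithm too, with $K$ replaced by $Kl$ in the definition of $N$.

To see this, run Step 2 at the end of the first batch with the hypothesis $n(s)\ge pcL_d/l$. The root satisfies it, (3) and (4) hold with $\log\frac{Kl}{pc}$ in place of $\log\frac{K}{pc}$, and (5) is unchanged. Later batches only read further along the lists. Since $G$ covers every $k\ge m$, Step 3 applies to the final model.

## 4. CONCLUSION AND FUTURE WORK

We proved the loss bound of [1] from one union bound and one deterministic induction. The tower in the sample size comes from Lemma 3, which costs one logarithm per layer, and the examples in [5, 6] show that UCT itself can need a tower. Like the original, our proof takes no credit for the way abstractions steer the search. A bound that quantifies this benefit would need a further argument.

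## 5. REFERENCES

[1] Nan Jiang, Satinder Singh, and Richard Lewis. Improving UCT planning via approximate homomorphisms. In *13th International Conference on Autonomous Agents and Multiagent Systems*, 2014.

[2] Levente Kocsis and Csaba Szepesvári. Bandit based Monte-Carlo planning. In *European Conference on Machine Learning*, pages 282–293, 2006.

[3] Balaraman Ravindran and Andrew G. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In *5th International Conference on Knowledge-Based Computer Systems*, 2004.

[4] Stefano Tracà, Cynthia Rudin, and Weiyu Yan. Regulating greed over time in multi-armed bandits. arXiv:1505.05629.

[5] Pierre-Arnaud Coquelin and Rémi Munos. Bandit algorithms for tree search. In *23rd Conference on Uncertainty in Artificial Intelligence*, 2007.

[6] Laurent Orseau and Rémi Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.

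[7] Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

[8] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] Ward Whitt. Approximations of dynamic programs, I. *Mathematics of Operations Research*, 3(3):231–243, 1978.

[10] Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *16th International Conference on Machine Learning*, 1999.

[11] Jesse Hostetler, Alan Fern, and Tom Dietterich. State aggregation in Monte Carlo tree search. In *28th AAAI Conference on Artificial Intelligence*, 2014.

[12] David Abel, D. Ellis Hershkowitz, and Michael L. Littman. Near optimal behavior via approximate state abstraction. In *33rd International Conference on Machine Learning*, 2016.

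[13] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[14] Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
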